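\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\title{Post-selection Confidence Regions of Minimax Volume\\ in Assumption-lean Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence regions that remain valid after arbitrary variable selection must cover the targets of all submodels at once. \citet{K18} gave computable regions of this kind for misspecified least squares with random covariates. For a model with $s$ out of $p$ covariates, the $s$-th root of their volume is of order $\sqrt{s\log p/n}$, a rate they suggested is optimal. We show that the optimal order is $\sqrt{\log(p/s)/n}$, and we find the exact constant. For sub-Gaussian data with $s=o(p)$ and $s\log(p/s)=o(n)$, the minimax volume is that of a sandwich ellipsoid of radius $(1+o(1))\sqrt{2s\log(p/s)}$. The lower bound holds for regions of any shape and center. The upper bound is attained by explicit, affine equivariant regions that cost about one least squares fit. They also remain valid, and gain a factor of nearly $\sqrt s$ per coordinate, under the marginal tail conditions of the earlier work.
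\end{abstract}

\section{Introduction and Motivation}

\subsection{Motivation of the Problem}

An analyst who reports a regression has usually chosen its covariates after looking at the data, and has little reason to believe that the fitted model is true. Either fact is enough to void the classical confidence statements. One remedy is to cover the least squares targets of all candidate submodels simultaneously, so that it no longer matters which one is reported. This protection requires larger confidence regions. We ask how large they have to be.

The simultaneous approach is due to \citet{Berk13}, who treated fixed covariates and Gaussian errors. \citet{Bac20} relaxed the distributional assumptions, and \citet{K19} allowed the number of covariates to grow. These methods are calibrated by a maximum of $t$-statistics over all submodels, which is expensive to compute. \citet{Bac18} bound the resulting critical value from above and below for nearly orthogonal designs. Their lower bound concerns that critical value and does not restrict other procedures.

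The work closest to ours is \citet{K18}, published in revised form as \citet{K20}; we use the numbering of the former. For a model $M$ of size $s$ it proposes the parallelepiped
\begin{equation}\label{eq:uposi}
\hat{\mathcal R}^\dagger_M=\bigl\{\theta:\ \norm{\hat\Sigma(M)(\hat\beta_M-\theta)}_\infty\le C^\Gamma+C^\Sigma\norm{\hat\beta_M}_1\bigr\},
\end{equation}
where $\hat\Sigma$ is the Gram matrix and $C^\Gamma,C^\Sigma$ are quantiles of the largest entrywise errors in the sample moments. Theorems 4.1 and 4.2 there prove simultaneous coverage for these regions and a close relative. For independent observations with marginal sub-Weibull tails and sparse eigenvalues bounded below, the guarantee for \eqref{eq:uposi} covers model sizes $o(\sqrt{n/\log p})$, and Proposition 4.1 there gives
\begin{equation}\label{eq:old}
\Leb(\hat{\mathcal R}^\dagger_M)^{1/s}=O_p\bigl(\sqrt{s\log p/n}\bigr).
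\end{equation}
The authors suggest that \eqref{eq:old} is the optimal rate for random covariates. In their Section 8 they also conjecture that no equally cheap procedure can be affine invariant.

Two other results bear on these questions. \citet{KU18} bound $\norm{\hat\beta_M-\beta_M}_2$ uniformly over submodels at the rate $\sqrt{s\log(ep/s)/n}$. The order of our upper bound can be anticipated from the volume of a ball of that radius. Their bound involves unknown population constants, however, and gives neither a calibrated region nor a lower bound on volume. \citet{CK24} construct confidence sets for a single fixed model whose dimension may be nearly as large as $n$. We know of no earlier determination of the minimax volume under selection.

\subsection{Overview}

Our contributions are the following.
\begin{enumerate}
\item We determine the minimax volume, including the leading constant of its $s$-th root (Theorem \ref{thm:minimax}). Over a class of sub-Gaussian laws with no linearity or homoscedasticity assumption, it equals the volume of the sandwich ellipsoid of radius
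\[
(1+o(1))\sqrt{2s\log(p/s)},
\]
whenever $s=o(p)$ and $s\log(p/s)=o(n)$.
\item We give explicit regions that attain this volume for all model sizes at once (Theorems \ref{thm:valid} and \ref{thm:volume}). For sub-Gaussian data the largest size $k$ need only satisfy $k\log(ep/k)=o(n)$. Under the marginal tail conditions of \citet{K18}, the factor $\sqrt s$ in \eqref{eq:old} is replaced by a power of $\log(es)$ (Corollary \ref{cor:rate}). Thus \eqref{eq:old} is not optimal.
\item The lower bound (Theorem \ref{thm:lower}) applies to all measurable regions, including randomized ones. It already holds for Gaussian data, and for most members of a family of $\binom ps^{1-o(1)}$ models.
\item The basic form of our regions is equivariant under invertible linear maps of the selected covariates and takes $O(ns^2+s^3)$ operations. In this sense the conjectured conflict between invariance and computation does not exist.
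\end{enumerate}
The regions themselves are simple: they are the Wald ellipsoids of \citet{White80} with a Bonferroni radius. What is new is their validity with the Gaussian constant over so many misspecified models, and the fact that no other procedure improves on that constant. We assume independent observations throughout, whereas Theorem 4.1 of \citet{K18} permits arbitrary dependence if the quantiles are known.

Section \ref{sec:notation} sets up the problem. Section \ref{sec:upper} constructs and analyzes the regions, and Section \ref{sec:lower} proves their optimality. Sections \ref{sec:discussion} and \ref{sec:conclusion} discuss limitations and open questions. Supporting lemmas are proved in the appendices.

\section{Notation and Problem Formulation}\label{sec:notation}

\subsection{Notation Related to Vectors, Matrices and Norms}

A model is a nonempty set $M\subseteq\{1,\dots,p\}$, and $\M_p(k)$ collects the models of size at most $k$. We write $v(M)$ and $A(M)$ for the corresponding subvector and principal submatrix. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The volume of the Euclidean unit ball of $\R^s$ is $\omega_s$; it satisfies $2\le\sqrt s\,\omega_s^{1/s}\le\sqrt{2\pi e}$, and the upper bound is the limit as $s\to\infty$. For $\gamma>0$ we put $\norm{W}_{\psi_\gamma}=\inf\{t>0:\E\exp(|W/t|^\gamma)\le2\}$. The constants $c,C>0$ may change from line to line and never depend on $n$, $p$, $k$ or $M$.

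\subsection{Notation Related to Regression Data and OLS}

The observations $Z_i=(X_i^\top,Y_i)^\top\in\R^{p+1}$, $1\le i\le n$, are independent but need not be identically distributed. In particular some covariates may be fixed. The laws, $p$ and $k$ may all change with $n$. Let
\[
\hat\Sigma=\frac1n\sum_{i=1}^nX_iX_i^\top,\qquad \hat\Gamma=\frac1n\sum_{i=1}^nX_iY_i,\qquad \Sigma=\E\hat\Sigma,\qquad\Gamma=\E\hat\Gamma.
\]
The target in model $M$ is $\beta_M=\Sigma(M)^{-1}\Gamma(M)$, and $\hat\beta_M$ solves $\hat\Sigma(M)\hat\beta_M=\hat\Gamma(M)$. The residuals are $r_{i,M}=Y_i-X_i(M)^\top\beta_M$ and $\hat r_{i,M}=Y_i-X_i(M)^\top\hat\beta_M$. Put $\sigma_M^2=n^{-1}\sum_i\E r_{i,M}^2$ and $\hat\sigma_M^2=n^{-1}\sum_i\hat r_{i,M}^2$. By the normal equations, the score
\begin{equation}\label{eq:score}
S_M:=\frac1{\sqrt n}\sum_{i=1}^nX_i(M)r_{i,M}=\sqrt n\,\hat\Sigma(M)(\hat\beta_M-\beta_M)
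\end{equation}
has mean zero, although its summands need not. For constants $\rho\ge0$ and $T\in(0,\infty]$ define
\begin{align*}
V_M&=\rho I+\frac1n\sum_{i=1}^n\E\bigl[X_i(M)X_i(M)^\top r_{i,M}^2\bigr],\\
\hat V_M&=\rho I+\frac1n\sum_{i=1}^nX_i(M)X_i(M)^\top\min\{\hat r_{i,M}^2,\,T^2\hat\sigma_M^2\}.
\end{align*}
The basic choice is $\rho=0$ and $T=\infty$ (no cap), which gives the middle factor of the usual sandwich estimator. The ridge $\rho$ serves to remove a nondegeneracy assumption. The cap $T$ serves to remove one logarithm from a sample size condition.

\subsection{Problem Formulation}

Fix $\alpha\in(0,1)$. By Theorem 3.1 of \citet{K18}, regions $\hat{\mathcal R}_M$ cover $\beta_{\hat M}$ with probability at least $1-\alpha$ for every random model $\hat M\in\M_p(k)$ if and only if
\[
\PP\bigl(\beta_M\in\hat{\mathcal R}_M\text{ for all }M\in\M_p(k)\bigr)\ge1-\alpha.
\]
We therefore work with simultaneous coverage. To measure volume in a way that is free of units, define the \emph{equivalent radius} of a set $\mathcal R\subseteq\R^s$, where $s=|M|$, by
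\begin{equation}\label{eq:rad}
\Leb(\mathcal R)=\omega_s\,\rad_M(\mathcal R)^s\,\det\bigl(n^{-1}\Sigma(M)^{-1}V_M\Sigma(M)^{-1}\bigr)^{1/2}.
\end{equation}
This is the radius of the population sandwich ellipsoid with the same volume as $\mathcal R$. For one large model fixed in advance, the usual Wald region has equivalent radius about $\sqrt s$.

\section{An Ellipsoidal Approach to Post-selection Inference}\label{sec:upper}

\subsection{The Confidence Regions}

Fix $\delta>0$, which may be arbitrarily small, and set
\[
c_s(\alpha)=\sqrt s+\sqrt{2\log\Bigl\{\frac{2s(s+1)}{\alpha}\binom ps\Bigr\}}.
\]
Then $c_s(\alpha)\le C\sqrt{s\log(ep/s)}$, and $c_s(\alpha)\sim\sqrt{2s\log(p/s)}$ when $p/s\to\infty$. Our regions are
\begin{equation}\label{eq:region}
\hat{\mathcal E}_M=\Bigl\{\theta\in\R^{|M|}:\ \sqrt n\,\norm{\hat V_M^{-1/2}\hat\Sigma(M)(\hat\beta_M-\theta)}_2\le(1+\delta)\,c_{|M|}(\alpha)\Bigr\},
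\end{equation}
with $\hat{\mathcal E}_M=\R^{|M|}$ if $\hat V_M$ or $\hat\Sigma(M)$ is singular. They do not depend on $k$.

Either of two assumptions suffices. The first controls tails only through the largest entry of the data. The second controls linear combinations; it is affine invariant within each model and allows much larger models.

\begin{description}
\item[(ENV)$(k)$] We have $T=\infty$. There is $\lambda_n\in(0,1]$ such that $n^{-1}\sum_i\E Y_i^2\le1/\lambda_n$, and $\Sigma(M)\succeq\lambda_nI$ and $V_M\succeq\lambda_nI$ for all $M\in\M_p(k)$. With $b_n^4=\E\max_i\norm{Z_i}_\infty^4$,
\[
\zeta_n^2:=\frac{k^2b_n^4\log(2p)\log^3(en)}{\lambda_n^3\,n}\to0.
\]
\item[(SG)$(k)$] We have $\rho=0$ and $k\log(ep/k)=o(n)$. There is a constant $K\ge1$ such that, for all $M\in\M_p(k)$, $i\le n$ and $u\in\R^{|M|}$,
\begin{equation}\label{eq:SG}
\begin{gathered}
\norm{u^\top X_i(M)}_{\psi_2}\le K\sqrt{u^\top\Sigma(M)u},\qquad \norm{r_{i,M}}_{\psi_2}\le K\sigma_M,\\
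V_M\succeq K^{-2}\sigma_M^2\Sigma(M)\succ0.
\end{gathered}
\end{equation}
The cap satisfies $T_0\le T\le\infty$, where $T_0=T_0(K,\delta)$ is a finite constant fixed in Appendix \ref{app:SG}.
\end{description}
Every nonsingular centered Gaussian law satisfies \eqref{eq:SG} with $K=2$, however collinear it is.

\subsection{Asymptotic Validity of the Confidence Regions}

A union bound over $\binom ps$ models needs accurate tail probabilities of order $\binom ps^{-1}$, which a bound on the absolute error of a normal approximation does not supply. We use exponential moments. The first lemma is a version of the Gaussian mixture argument of \citet{Hsu12}, with the restriction to a ball used by \citet{SZ13}.

\begin{lem}\label{lem:tail}
Let $\xi$ be a random vector in $\R^s$, let $\mathcal A$ be an event, and let $\varrho=\sqrt s+\sqrt{2x}$ with $x>0$. If $\E[\one_{\mathcal A}e^{t^\top\xi}]\le e^{\norm t_2^2/2}$ whenever $\norm t_2\le3\varrho$, then $\PP(\mathcal A\cap\{\norm\xi_2\ge\varrho\})\le2e^{-x}$.
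\end{lem}

\begin{proof}
Let $a=1-s/\varrho^2$, $G\sim N(0,aI_s)$ and $f(y)=\E[e^{G^\top y}\one\{\norm G_2\le3\varrho\}]$. The function $f$ is convex and orthogonally invariant, hence nondecreasing in $\norm y_2$. For $\norm y_2=\varrho$,
\[
f(y)=e^{a\varrho^2/2}\,\PP(\norm{G+ay}_2\le3\varrho)\ge\tfrac12e^{(\varrho^2-s)/2},
\]
because $\PP(\norm G_2>2\varrho)\le1/4$. The hypothesis gives $\E[\one_{\mathcal A}f(\xi)]\le\E e^{\norm G_2^2/2}=(\varrho/\sqrt s)^s$. By Markov's inequality and $\log z\le z-1$, the probability in question is at most
\[
2\exp\{-(\varrho^2-s)/2+\varrho\sqrt s-s\}=2e^{-x}.\qedhere
\]
\end{proof}

The second lemma holds the uniform-in-model estimates. It is proved in Appendices \ref{app:ENV} and \ref{app:SG}.

\begin{lem}\label{lem:uniform}
Assume (ENV)$(k)$ or (SG)$(k)$. There are events $\mathcal A_n$ with $\PP(\mathcal A_n)\to1$ such that the following hold for all large $n$, uniformly over $M\in\M_p(k)$.
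\begin{enumerate}
\item[(a)] $\E[\one_{\mathcal A_n}\exp(t^\top V_M^{-1/2}S_M)]\le\exp\{(1+\delta)\norm t_2^2/2\}$ for $\norm t_2\le3c_{|M|}(\alpha)$.
\item[(b)] On $\mathcal A_n$ we have $\hat V_M\succeq V_M/(1+\delta)$.
\item[(c)] $\norm{\Sigma(M)^{-1/2}\hat\Sigma(M)\Sigma(M)^{-1/2}-I}_{op}=o_p(1)$.
\item[(d)] $\tr(V_M^{-1}\hat V_M)/|M|\le1+o_p(1)$. In the case of (SG)$(k)$ with $T=\infty$, this part requires in addition
\begin{equation}\label{eq:extra}
k\log(ep/k)\log(np)=o(n).
\end{equation}
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:valid}
Under (ENV)$(k)$ or (SG)$(k)$,
\[
\liminf_{n\to\infty}\PP\bigl(\beta_M\in\hat{\mathcal E}_M\text{ for all }M\in\M_p(k)\bigr)\ge1-\alpha.
\]
Consequently $\liminf_n\PP(\beta_{\hat M}\in\hat{\mathcal E}_{\hat M})\ge1-\alpha$ for every random model $\hat M\in\M_p(k)$.
\end{thm}

\begin{proof}
Let $|M|=s$. By Lemma \ref{lem:uniform}(a), Lemma \ref{lem:tail} applies to $\xi=V_M^{-1/2}S_M/\sqrt{1+\delta}$ with $\varrho=c_s(\alpha)$. It gives
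\[
\PP\Bigl(\mathcal A_n\cap\bigl\{\norm{V_M^{-1/2}S_M}_2\ge\sqrt{1+\delta}\,c_s(\alpha)\bigr\}\Bigr)\le\frac{\alpha}{s(s+1)\binom ps}.
\]
These bounds sum to at most $\alpha$ over all models. If $\mathcal A_n$ occurs and none of these events does, part (b) yields $\norm{\hat V_M^{-1/2}S_M}_2\le(1+\delta)c_{|M|}(\alpha)$ for every $M\in\M_p(k)$. By \eqref{eq:score}, all targets are then covered.
\end{proof}

\subsection{Lebesgue Measure of the Regions}

\begin{thm}\label{thm:volume}
Assume (ENV)$(k)$ or (SG)$(k)$. In the case of (SG)$(k)$ with $T=\infty$, assume also \eqref{eq:extra}. Then
\[
\max_{M\in\M_p(k)}\frac{\rad_M(\hat{\mathcal E}_M)}{c_{|M|}(\alpha)}\le1+\delta+o_p(1).
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:uniform}(b) and (c), all the matrices in \eqref{eq:region} are invertible with probability tending to one. With $s=|M|$, the ratio then equals
\[
(1+\delta)\,\det(V_M^{-1}\hat V_M)^{1/(2s)}\,\det\bigl(\Sigma(M)^{-1}\hat\Sigma(M)\bigr)^{-1/s}.
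\]
The arithmetic--geometric mean inequality gives $\det(V_M^{-1}\hat V_M)^{1/s}\le\tr(V_M^{-1}\hat V_M)/s$. Now apply parts (c) and (d).
\end{proof}

The next result permits a direct comparison with \eqref{eq:old}. Its first part uses the tail condition of \citet[Lemma 4.2]{K18}.

\begin{cor}\label{cor:rate}
Suppose $\Sigma(M)\succeq\lambda I$ for all $M\in\M_p(k)$ and some constant $\lambda>0$. In each case below the regions have asymptotic simultaneous coverage at least $1-\alpha$, and with probability tending to one the stated bound holds for all $M\in\M_p(k)$, with $s=|M|$.
\begin{enumerate}
\item[(i)] Let $\max_{i,j}\norm{Z_i(j)}_{\psi_\gamma}\le K$ for constants $K$ and $\gamma\in(0,2]$, let $k^2\log^{4+4/\gamma}(np)=o(n)$, and take $\rho=1$, $T=\infty$. Then
\[
\Leb(\hat{\mathcal E}_M)^{1/s}\le C\log^{1/\gamma}(es)\sqrt{\log(ep/s)/n}.
\]
\item[(ii)] Let (SG)$(k)$ hold, with $T<\infty$ or \eqref{eq:extra}, and let $n^{-1}\sum_i\E Y_i^2$ be bounded. Then
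\[
\Leb(\hat{\mathcal E}_M)^{1/s}\le C\sqrt{\log(ep/s)/n}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
In case (i), a union bound gives $b_n^4\le C\log^{4/\gamma}(np)$, so (ENV)$(k)$ holds with constant $\lambda_n$. In both cases coverage follows from Theorem \ref{thm:valid}. Theorem \ref{thm:volume} and \eqref{eq:rad} give
\[
\Leb(\hat{\mathcal E}_M)^{1/s}\le C\sqrt{\log(ep/s)/n}\ \det(V_M)^{1/(2s)}\det(\Sigma(M))^{-1/s}.
\]
In case (ii), \eqref{eq:SG} and the Cauchy--Schwarz inequality imply $V_M\preceq C\sigma_M^2\Sigma(M)$, which proves the claim.

In case (i), $\beta_M^\top\Sigma(M)\beta_M\le n^{-1}\sum_i\E Y_i^2$ implies $\norm{\beta_M}_1\le C\sqrt s$. Hence $(\E r_{i,M}^4)^{1/2}\le Cs$. For $t=K\{4\log(es)\}^{1/\gamma}$ we have $\E[X_i(j)^4\one\{|X_i(j)|>t\}]\le C/s^2$. Splitting at $t$ gives
\[
\frac1n\sum_i\E[X_i(j)^2r_{i,M}^2]\le t^2\sigma_M^2+C\le C\log^{2/\gamma}(es).
\]
Thus $\det(V_M)^{1/s}\le\tr(V_M)/s\le C\log^{2/\gamma}(es)$.
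\end{proof}

\subsection{Further Remarks on the Confidence Regions}

\begin{rem}[Comparison with the Parallelepipeds]
The factor $\sqrt s$ in \eqref{eq:old} is a property of the regions \eqref{eq:uposi} and not of their analysis. For independent standard normal covariates, $C^\Sigma$ is at least of order $\sqrt{\log p/n}$. A unit vector $\beta_M$ with equal entries has $\norm{\beta_M}_1=\sqrt s$, so the order \eqref{eq:old} is attained.
\end{rem}

\begin{rem}[Equivariance and Computation]\label{rem:equi}
Let $\rho=0$. Replace $X_i(M)$ by $AX_i(M)$ and $Y_i$ by $aY_i+d^\top X_i(M)$, with $A$ invertible and $a\ne0$. Then $\hat\Sigma(M)$ becomes $A\hat\Sigma(M)A^\top$ and $\hat V_M$ becomes $a^2A\hat V_MA^\top$. Both $\beta_M$ and $\hat{\mathcal E}_M$ are therefore transformed by $\theta\mapsto A^{-\top}(a\theta+d)$. This includes translations of the data when the model has an intercept. Computing $\hat{\mathcal E}_M$ takes $O(ns^2+s^3)$ operations and no resampling. The unselected covariates enter only through their number.
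\end{rem}

\section{Optimality of the Volume}\label{sec:lower}

\subsection{A Lower Bound and the Minimax Radius}

In this section $\rho=0$. A \emph{procedure} is any family of regions $\hat{\mathcal R}_M$ with measurable graphs, computed from the data and possibly from independent randomization. We consider model sizes $s=s_n\ge1$ with
\begin{equation}\label{eq:regime}
p/s\to\infty,\qquad s\log(p/s)=o(n).
\end{equation}

\begin{thm}\label{thm:lower}
Assume \eqref{eq:regime} and fix $\eta\in(0,1)$. There exist $\varepsilon=\varepsilon(\eta)>0$, families $\M_n^*$ of models of size $s$ with $\log|\M_n^*|\sim\log\binom ps$, and sets $\mathcal G_n$ of nonsingular centered Gaussian laws on $\R^{p+1}$, with all variances at most $5$ and $\Sigma\succeq\varepsilon^2I$, for which the following holds. Let $\mathcal B$ be the event that
\begin{enumerate}
\item[(i)] $\beta_M\in\hat{\mathcal R}_M$ for all $M\in\M_n^*$, and
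\item[(ii)] $\rad_M(\hat{\mathcal R}_M)\le(1-\eta)\sqrt{2s\log(p/s)}$ for at least $\eta|\M_n^*|$ of these models.
\end{enumerate}
Then, for $n$ independent observations from $P$,
\[
\sup_{\text{procedures}}\ \inf_{P\in\mathcal G_n}\PP_P(\mathcal B)\to0.
\]
\end{thm}

A criterion of this form, which bounds the probability of covering and being small at the same time, is used by \citet{Su26} for the widths of simultaneous intervals for means.

Fix $K\ge2$, and let $\mathcal P_n(K)$ be the class of laws of independent observations that satisfy \eqref{eq:SG} for all $M\in\M_p(s)$. The \emph{minimax radius} $r_n^*$ is the infimum of all $r$ for which some procedure satisfies
\[
\inf_{P\in\mathcal P_n(K)}\PP_P\bigl(\beta_M\in\hat{\mathcal R}_M\text{ and }\rad_M(\hat{\mathcal R}_M)\le r\text{ for all }M\text{ of size }s\bigr)\ge1-\alpha.
\]

\begin{thm}\label{thm:minimax}
Under \eqref{eq:regime}, for every $\alpha\in(0,1)$ and $K\ge2$,
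\[
r_n^*=(1+o(1))\sqrt{2s\log(p/s)}.
\]
\end{thm}

\begin{proof}
Samples from $\mathcal G_n$ belong to $\mathcal P_n(K)$, so Theorem \ref{thm:lower} gives $r_n^*\ge(1-\eta)\sqrt{2s\log(p/s)}$ for large $n$. For the upper bound use \eqref{eq:region} with $\alpha/2$ in place of $\alpha$ and $T=T_0(K,\delta)$. Theorems \ref{thm:valid} and \ref{thm:volume}, with $k=s$, hold along every sequence of laws in $\mathcal P_n(K)$, hence uniformly over the class. Thus $r_n^*\le(1+2\delta)c_s(\alpha/2)$ for large $n$. Finally let $\eta$ and $\delta$ tend to zero.
\end{proof}

\begin{rem}[The Bound in Terms of Lebesgue Measure]\label{rem:leb}
When $s\to\infty$, the radius $r_n^*$ corresponds to
\[
\Leb(\hat{\mathcal R}_M)^{1/s}\sim\sqrt{\frac{4\pi e\log(p/s)}n}\ \det\bigl(\Sigma(M)^{-1}V_M\Sigma(M)^{-1}\bigr)^{1/(2s)}.
\]
For the laws and models of Theorem \ref{thm:lower}, the determinant factor is at least $\varepsilon/2$ by Lemma \ref{lem:geometry}(a) below. These laws satisfy the distributional conditions in both parts of Corollary \ref{cor:rate}. Under \eqref{eq:regime}, the rate in part (ii) is therefore optimal, and the rate in part (i) is optimal up to the factor $\log^{1/\gamma}(es)$.
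\end{rem}

\subsection{Proof of the Lower Bound}

The least favorable design is a measurement error model. The response is the normalized sum of $s$ latent factors, each factor has about $p/s$ noisy proxies, and a model takes one proxy per factor. Each proxy contributes its own $s$-dimensional error to the estimate of $\beta_M$. By choosing proxies whose errors point the same way, an analyst can steer the total error almost anywhere in a ball of radius $\sqrt{2s\log(p/s)}$. The identity of the chosen model does not reveal the direction.

Two lemmas, proved in Appendix \ref{app:lower}, make this precise. Let $\iota=s^{-1/2}(1,\dots,1)^\top\in\R^s$.

\begin{lem}\label{lem:geometry}
There is a universal constant $C_0\ge1$ such that the following holds for $0<\varepsilon\le1/(2C_0)$. Let $F,W$ be independent $N(0,I_s)$ vectors. For an $s\times s$ matrix $\Theta$ with $\norm\Theta_{op}\le1$, let $\beta(\Theta)$, $\Sigma$ and $V$ refer to the regression of $\iota^\top F$ on $(I+\varepsilon\Theta)F+\varepsilon W$.
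\begin{enumerate}
\item[(a)] The eigenvalues of $(\Sigma^{-1}V\Sigma^{-1})^{1/2}$ lie between $\varepsilon(1-C_0\varepsilon)$ and $\varepsilon(1+C_0\varepsilon)$.
\item[(b)] For every $s\times s$ matrix $D$ and every Borel set $\mathcal R\subseteq\R^s$,
\[
\Leb\bigl\{w:\ \norm{D+\iota w^\top}_{op}\le1,\ \beta(D+\iota w^\top)\in\mathcal R\bigr\}\le\frac{\Leb(\mathcal R)}{\{\varepsilon(1-C_0\varepsilon)\}^{s}}.
\]
\end{enumerate}
\end{lem}

The selection rule in the next lemma is importance resampling. The threshold for $m$, and the truncation used in the proof, follow \citet{CD18}. We need a bound on the ratio of densities because the rule will be applied $s$ times.

\begin{lem}\label{lem:resample}
For each $\varepsilon\in(0,1)$ there is $m_0(\varepsilon)$ such that the following holds for all $m\ge m_0(\varepsilon)$, $s\ge1$ and $u\in\R^s$ with $\norm u_2\le(1-\varepsilon)\sqrt{2\log m}$. Let $\xi_1,\dots,\xi_m$ be independent $N(0,I_s)$ vectors, and given these draw $J=j$ with probability proportional to $\exp(u^\top\xi_j)$. Then $J$ is uniform and independent of $\xi_J$, and the law of $\xi_J$ is at most $1+\varepsilon$ times the measure $N(u,I_s)$.
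\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $0<\varepsilon\le1/(2C_0)$ so small that
\begin{equation}\label{eq:kappa}
\kappa:=(1-\eta)\,\frac{(1+C_0\varepsilon)(1+\varepsilon)^{3/2}}{(1-C_0\varepsilon)(1-\varepsilon)}<1-\frac\eta2.
\end{equation}
Put $x=s\log(p/s)$, $L=\lceil\log(p/s)\rceil$ and $m=\lfloor p/(sL)\rfloor$. Then $L\to\infty$ and $\log m\sim\log(p/s)$. Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: the laws and the prior.}
Label $Lsm$ of the covariates by triples $j=(\ell,a,c)$, with group $\ell\le L$, factor $a\le s$ and copy $c\le m$. For parameters $\vartheta_j\in\R^s$ let
\[
X(j)=F(a)+\varepsilon\vartheta_j^\top F+\varepsilon W(j),\qquad Y=\iota^\top F,
\]
where $F\sim N(0,I_s)$ and $W\sim N(0,I_p)$ are independent. For unlabeled covariates set $X(j)=W(j)$. This law is nonsingular and has $\Sigma\succeq\varepsilon^2I$.

Let $\M_{n,\ell}^*$ consist of the $m^s$ models that take one covariate from group $\ell$ for each factor, and let $\M_n^*=\bigcup_\ell\M_{n,\ell}^*$. Then $\log|\M_n^*|\sim x\sim\log\binom ps$. For $M\in\M_n^*$ order the covariates by factor, and let $\Theta_M$ have rows $\vartheta_j^\top$, $j\in M$. Let $\mathcal G_n$ consist of the laws with $\norm{\Theta_M}_{op}\le1$ for all $M\in\M_n^*$. Their variances are at most $(1+\varepsilon)^2+\varepsilon^2\le5$. Whenever $\norm{\Theta_M}_{op}\le1$, we have $\beta_M=\beta(\Theta_M)$ in the notation of Lemma \ref{lem:geometry}.

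Draw the $\vartheta_j$ independently from $N(0,v^2I_s)$, where $v^{-2}=\sqrt{nx}$. Thus $x=o(v^{-2})$ and $v^{-2}=o(n)$. An $s\times s$ standard Gaussian matrix has norm larger than $2\sqrt s+t$ with probability at most $e^{-t^2/2}$ \citep{DS01}. Taking $t=1/(2v)$ shows that the prior mass of $\mathcal G_n$ is at least $1-|\M_n^*|e^{-1/(8v^2)}$, which tends to one. It therefore suffices to prove that, under the joint law of parameters and data,
\begin{equation}\label{eq:goal}
\PP(\mathcal B\cap\{P\in\mathcal G_n\})\to0\quad\text{uniformly over procedures.}
\end{equation}

\medskip\noindent\emph{Step 2: the posterior.}
Let $\mathcal F$ be generated by the data, the latent factors $F_1,\dots,F_n$ and the randomization of the procedure. Since $\{X_i(j)-F_i(a)\}/\varepsilon=\vartheta_j^\top F_i+W_i(j)$, Gaussian conjugacy gives
\[
\vartheta_j=\mu_j+\Pi^{1/2}\xi_j,\qquad\Pi=\Bigl(v^{-2}I+\sum_iF_iF_i^\top\Bigr)^{-1}.
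\]
Here the $\mu_j$ are $\mathcal F$-measurable, and the $\xi_j$ are independent $N(0,I_s)$ vectors, independent of $\mathcal F$. The event $\mathcal H=\{\tr(\Pi^{-1})\le(1+\varepsilon)ns\}$ belongs to $\mathcal F$ and has probability tending to one, because $\sum_i\norm{F_i}_2^2\sim\chi^2_{ns}$. On $\mathcal H$ we have $\det\Pi\ge\{(1+\varepsilon)n\}^{-s}$.

\medskip\noindent\emph{Step 3: an adversarial model in each group.}
Let $\tau=(1-\varepsilon)\sqrt{2\log m}$. Independently for each group $\ell$, draw $U_\ell$ uniformly from the ball of radius $\tau$ in $\R^s$. Then, independently for each factor $a$, choose one of its $m$ copies by the rule of Lemma \ref{lem:resample} with $u=U_\ell$. Call the resulting model $\hat M_\ell$, and let $\Xi$ be the matrix with rows $\xi_j^\top$, $j\in\hat M_\ell$.

Condition on $\mathcal F$, apply Lemma \ref{lem:resample} to each factor, and integrate over $U_\ell$. It follows that $\hat M_\ell$ is uniform on $\M_{n,\ell}^*$. It also follows that, given $\hat M_\ell=M$, the law of $\Xi$ is at most $(1+\varepsilon)^s$ times the law of $\sqrt s\,\iota U_\ell^\top+G$, where $G$ is an independent standard Gaussian matrix. On $\{\hat M_\ell=M\}$ we have $\Theta_M=\mu_M+\Xi\,\Pi^{1/2}$, where $\mu_M$ has rows $\mu_j^\top$. Under the dominating law this matrix equals $D+\iota w^\top$, with
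\[
D=\mu_M+(I-\iota\iota^\top)G\,\Pi^{1/2},\qquad w=\Pi^{1/2}(\sqrt s\,U_\ell+G^\top\iota).
\]
The matrix $D$ and the vector $w$ are independent, because $(I-\iota\iota^\top)G$ and $G^\top\iota$ are. Convolution does not increase the maximum of a density, so $w$ has density at most $\{\omega_s(\sqrt s\,\tau)^s(\det\Pi)^{1/2}\}^{-1}$.

Write $\mathcal C_M=\{\norm{\Theta_M}_{op}\le1,\ \beta_M\in\hat{\mathcal R}_M\}$. Conditioning on $D$ and using Lemma \ref{lem:geometry}(b), we obtain on $\mathcal H$
\begin{equation}\label{eq:key}
\PP(\mathcal C_M\mid\mathcal F,\hat M_\ell=M)\le\frac{\Leb(\hat{\mathcal R}_M)}{\omega_s}\Bigl\{\frac{(1+\varepsilon)^{3/2}\sqrt n}{\varepsilon(1-C_0\varepsilon)\sqrt s\,\tau}\Bigr\}^s.
\end{equation}

\medskip\noindent\emph{Step 4: combining the groups.}
Call $M\in\M_n^*$ \emph{small} if
\[
\Leb(\hat{\mathcal R}_M)\le\omega_s\bigl\{(1-\eta)\,\varepsilon(1+C_0\varepsilon)\sqrt{2x/n}\bigr\}^s.
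\]
This property is $\mathcal F$-measurable. For a small model the right side of \eqref{eq:key} is at most $\{\kappa\sqrt{\log(p/s)/\log m}\}^s$, which is at most $1-\eta/2$ by \eqref{eq:kappa}.

Let $\pi_\ell$ be the fraction of small models in $\M_{n,\ell}^*$. Let $\mathcal D_\ell$ be the event that $\hat M_\ell$ is small and $\mathcal C_{\hat M_\ell}$ fails. Given $\mathcal F$, the events $\mathcal D_1,\dots,\mathcal D_L$ are independent, and on $\mathcal H$ they satisfy $\PP(\mathcal D_\ell\mid\mathcal F)\ge\eta\pi_\ell/2$.

Suppose that $\mathcal B$ occurs and $P\in\mathcal G_n$. By (i), no $\mathcal D_\ell$ occurs. By Lemma \ref{lem:geometry}(a), every model counted in (ii) is small, so $\sum_\ell\pi_\ell\ge\eta L$. Hence
\[
\PP(\mathcal B\cap\{P\in\mathcal G_n\})\le\PP(\mathcal H^c)+e^{-\eta^2L/2}.
\]
The right side does not depend on the procedure and tends to zero. This proves \eqref{eq:goal}.
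\end{proof}

\section{Discussion of the Approach}\label{sec:discussion}

The regions \eqref{eq:uposi} allow every coordinate of the score to take its worst value at the same time. Selection can make one standardized coordinate as large as $\sqrt{s\log(p/s)}$, but the Euclidean norm of the whole standardized score is of that same order. Replacing the cube by the ball accounts for the gain of $\sqrt s$ per coordinate. Theorem \ref{thm:lower} shows that, in the worst case, no change of shape, center or calibration gains anything further to first order.

Minimaxity does not make the ellipsoids best for every design. With fixed orthonormal covariates and standard normal responses, \eqref{eq:uposi} is a cube of side about $\sqrt{8\log p/n}$. This can be smaller, by a constant factor, than the value in Remark \ref{rem:leb}. When both constructions are valid one may intersect them at level $\alpha/2$ each, which preserves the minimax constant.

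There are three further limitations. Corollary \ref{cor:rate}(i) restricts $k$ by more logarithmic factors than the condition $k^2\log p=o(n)$ behind \eqref{eq:old}. Our coverage guarantee is asymptotic. Finally, projecting $\hat{\mathcal E}_M$ gives intervals of half-width $(1+\delta)c_s(\alpha)$ estimated standard errors for all linear contrasts, but we claim optimality only for volume and not for these lengths.

\section{Conclusions and Future Directions}\label{sec:conclusion}

In assumption-lean linear regression, protection against arbitrary selection of $s$ out of $p$ covariates raises the equivalent radius from about $\sqrt s$ to $\sqrt{2s\log(p/s)}$. This price is unavoidable, and a closed-form equivariant ellipsoid pays no more. We have not determined the sharp constant when $s$ is proportional to $p$, or when $\Sigma$ is restricted to have a small condition number. It also remains open whether the same volume can be attained under serial dependence.

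\appendix
\begin{center}APPENDIX\end{center}

\section{Proof of Lemma \ref{lem:uniform} under (ENV)}\label{app:ENV}

We first record a form of the chaining bound of \citet{RV08}, which rests on Maurey's sampling argument. The proof is included because our vectors are neither bounded nor identically distributed.

\begin{lem}\label{lem:RV}
Let $W_1,\dots,W_n$ be independent random vectors in $\R^N$, and suppose that $H=\max_i\norm{W_i}_\infty$ has a finite second moment. Put $\hat\Psi=n^{-1}\sum_iW_iW_i^\top$, $\Psi=\E\hat\Psi$ and $\mathcal K=\{w:\norm w_1\le R,\ w^\top\Psi w\le1\}$. Then $Q=\sup_{w\in\mathcal K}|w^\top(\hat\Psi-\Psi)w|$ satisfies, for a universal $C$,
\[
\E Q\le C(z+z^2),\qquad z^2=R^2\,\E[H^2]\log(2N)\log^3(en)/n.
\]
\end{lem}

\begin{proof}
Condition on the $W_i$ and let $d(w,w')=\max_i|(w-w')^\top W_i|$. Each $w\in\mathcal K$ is the mean of a random vector whose values are $0$ or $\pm R$ times a coordinate vector. By Hoeffding's lemma, the average of $q$ independent copies has expected distance at most $RH\sqrt{2\log(2n)/q}$ from $w$. There are at most $(2N+1)^q$ such averages. The covering numbers of $\mathcal K$ in $d$ therefore satisfy
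\[
\log\mathcal N(t)\le C(RH/t)^2\log(2N)\log(en),\qquad0<t\le2RH.
\]
For $w,w'\in\mathcal K$, the vector with entries $(w^\top W_i)^2-(w'^\top W_i)^2$ has Euclidean norm at most $2\sqrt{n(1+Q)}\,d(w,w')$. Its $\ell_1$ norm is at most $\sqrt n$ times this bound. Let $\epsilon_i$ be independent random signs. Since $0\in\mathcal K$, Dudley's chaining bound stopped at $t_0=RH/\sqrt n$ gives
\begin{align*}
\E_\epsilon\sup_{w\in\mathcal K}\Bigl|\sum_i\epsilon_i(w^\top W_i)^2\Bigr|
&\le C\sqrt{n(1+Q)}\Bigl(\sqrt n\,t_0+\int_{t_0}^{2RH}\sqrt{\log\mathcal N(t)}\,dt\Bigr)\\
&\le CRH\sqrt{n(1+Q)\log(2N)\log^3(en)}.
\end{align*}
Symmetrization and the Cauchy--Schwarz inequality yield $\E Q\le Cz\sqrt{1+\E Q}$. As $\E Q$ is finite, the claim follows.
\end{proof}

Now assume (ENV)$(k)$ and write $\lambda=\lambda_n$. All stochastic orders below are uniform in $M\in\M_p(k)$, and vectors indexed by $M$ are padded with zeros where needed. Write $r_{i,M}=a_M^\top Z_i$. Both $\sigma_M^2$ and $\beta_M^\top\Sigma(M)\beta_M$ are at most $1/\lambda$. Hence $\norm{\beta_M}_2\le1/\lambda$ and $\norm{a_M}_1\le2\sqrt k/\lambda$.

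\medskip\noindent\emph{The Gram matrix and the estimation error.}
Apply Lemma \ref{lem:RV} to $W_i=Z_i$ with $R=2\sqrt{k/\lambda}$. Then $Q=O_p(z_1)$, where
\[
z_1^2=\frac{kb_n^2\log(2p)\log^3(en)}{\lambda n}\le\zeta_n^2;
\]
the inequality holds because $b_n^2\ge\lambda$. The set $\mathcal K$ contains every $u$ supported on $M$ with $u^\top\Sigma(M)u\le1$, which proves (c). It also contains $\sqrt\lambda\,a_M$. Since $\mathcal K$ is convex and symmetric, polarization gives
\[
|u^\top S_M|/\sqrt n=|u^\top(\hat\Psi-\Psi)a_M|\le2Q/\sqrt\lambda.
\]
With $\Delta_M=\hat\beta_M-\beta_M$, equation \eqref{eq:score} and part (c) now yield
\begin{equation}\label{eq:delta}
\Delta_M^\top\hat\Sigma(M)\Delta_M=S_M^\top\hat\Sigma(M)^{-1}S_M/n=O_p(z_1^2/\lambda).
\end{equation}

\medskip\noindent\emph{The sandwich estimator.}
Let $\tilde V_M=\rho I+n^{-1}\sum_iX_i(M)X_i(M)^\top r_{i,M}^2$. If $u^\top V_Mu=1$, then $\norm u_1\le\sqrt{k/\lambda}$ and $u^\top X_i(M)r_{i,M}=(u\otimes a_M)^\top(X_i\otimes Z_i)$. Lemma \ref{lem:RV}, applied to $W_i=X_i\otimes Z_i$ with $R=2k\lambda^{-3/2}$, therefore gives
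\[
\norm{V_M^{-1/2}\tilde V_MV_M^{-1/2}-I}_{op}=O_p(\zeta_n).
\]
For the same vectors $u$, the triangle inequality and \eqref{eq:delta} give
\begin{align*}
\Bigl(\sqrt{u^\top\hat V_Mu}-\sqrt{u^\top\tilde V_Mu}\Bigr)^2
&\le\frac1n\sum_i\{u^\top X_i(M)\}^2\{X_i(M)^\top\Delta_M\}^2\\
&\le\frac k\lambda\max_i\norm{Z_i}_\infty^2\;\Delta_M^\top\hat\Sigma(M)\Delta_M=O_p(\zeta_n^2).
\end{align*}
Thus $\norm{V_M^{-1/2}\hat V_MV_M^{-1/2}-I}_{op}=o_p(1)$, which proves (d). Let $\mathcal A_n$ be the event that $\tilde V_M\preceq(1+\delta)V_M$ and $\hat V_M\succeq V_M/(1+\delta)$ for all $M\in\M_p(k)$. Then $\PP(\mathcal A_n)\to1$ and (b) holds.

\medskip\noindent\emph{The exponential moment.}
We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$ of \citet{Del09}. It holds for all real $y$, because the logarithm of the ratio of the right side to the left vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. Put $y_i=n^{-1/2}t^\top V_M^{-1/2}X_i(M)r_{i,M}$. Then $\sum_i\E y_i=0$ and $\sum_i\E y_i^2\le\norm t_2^2$. By independence,
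\[
\E\exp\Bigl(\sum_iy_i-\frac16\sum_iy_i^2\Bigr)\le\prod_i\Bigl(1+\E y_i+\frac13\E y_i^2\Bigr)\le e^{\norm t_2^2/3}.
\]
On $\mathcal A_n$ we have $\sum_iy_i^2\le(1+\delta)\norm t_2^2$, so (a) holds for every $t$. \qed

\section{Proof of Lemma \ref{lem:uniform} under (SG)}\label{app:SG}

The assumption and the four assertions are invariant under the maps of Remark \ref{rem:equi}. For each model separately we may thus take $\Sigma(M)=I$ and $\sigma_M=1$. We drop $M$ from the notation and put $s=|M|$, so that $K^{-2}I\preceq V\preceq CI$. Stochastic orders are again uniform in $M$.

Let $x=k\log(ep/k)$, so that $k\le x=o(n)$. There are at most $e^x$ models, and the unit sphere of $\R^s$ has an $\epsilon$-net of at most $(3/\epsilon)^x$ points. For fixed $\epsilon$, any probability bound of the form $2e^{-cn}$ therefore survives a union over all models and net points.

We use Bernstein's inequality in the following form \citep[Section 2.8]{BLM13}. If $H\ge1$ and independent variables $\xi_i$ satisfy $\E|\xi_i|^q\le q!\,C^qH^{q-2}$ for all integers $q\ge2$, then
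\begin{equation}\label{eq:bern}
\PP\Bigl(\Bigl|\frac1n\sum_i(\xi_i-\E\xi_i)\Bigr|>y\Bigr)\le2\exp\{-cn\min(y^2,y/H)\}.
\end{equation}
Variables with bounded $\psi_1$ norm satisfy the hypothesis with $H=1$.

\medskip\noindent\emph{Part (c) and the estimation error.}
For a unit vector $u$, the variables $(u^\top X_i)^2$, $u^\top X_ir_i$ and $r_i^2$ have $\psi_1$ norm at most $K^2$. Applying \eqref{eq:bern} on a $1/4$-net gives $\norm{\hat\Sigma-I}_{op}=o_p(1)$, $\norm S_2^2=O_p(x)$ and $n^{-1}\sum_ir_i^2=1+o_p(1)$. This proves (c). With $\Delta=\hat\beta-\beta$, it also gives
\begin{equation}\label{eq:delta2}
\Delta^\top\hat\Sigma\Delta=O_p(x/n),\qquad\hat\sigma^2=\frac1n\sum_ir_i^2-\Delta^\top\hat\Sigma\Delta=1+o_p(1).
\end{equation}

\medskip\noindent\emph{Part (a).}
The variables $y_i=n^{-1/2}t^\top V^{-1/2}X_ir_i$ satisfy $\sum_i\E y_i=0$, $\sum_i\E y_i^2=\norm t_2^2$ and $\norm{y_i}_{\psi_1}\le K^3\norm t_2/\sqrt n$. For $\norm t_2\le3c_s(\alpha)\le C\sqrt x$, the last bound tends to zero uniformly. Since $e^y\le1+y+y^2/2+|y|^3e^{|y|}$, we obtain for large $n$
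\[
\E e^{\sum_iy_i}\le\exp\bigl(\norm t_2^2/2+C\norm t_2^3/\sqrt n\bigr)\le\exp\{(1+\delta)\norm t_2^2/2\}.
\]
Thus (a) holds for any choice of $\mathcal A_n$.

\medskip\noindent\emph{Part (b).}
For a constant $B$ and a unit vector $u$, define $f(u)\ge0$ by
\[
f(u)^2=\frac1n\sum_i(|u^\top X_i|\wedge B)^2(|r_i|\wedge B)^2.
\]
For $a,b\ge0$ we have $a^2b^2-(a\wedge B)^2(b\wedge B)^2\le a^2b^2(a^2+b^2)/B^2$. Hence $\E f(u)^2\ge u^\top Vu-C_1/B^2$, with $C_1$ depending only on $K$. The summands lie in $[0,B^4]$, and $f$ is Lipschitz with constant $B\norm{\hat\Sigma}_{op}^{1/2}$. Hoeffding's inequality on an arbitrarily fine fixed net therefore gives, uniformly in $u$ and $M$,
\[
f(u)^2\ge u^\top Vu-C_1/B^2-o_p(1).
\]
Choose $B$ so that $C_1K^2/B^2=\delta/\{2(1+\delta)\}$, and set $T_0=2B$. By \eqref{eq:delta2}, $T\hat\sigma\ge B$ for all models with probability tending to one. On that event $\min(|\hat r_i|,T\hat\sigma)\ge(|r_i|\wedge B)-|X_i^\top\Delta|$, so
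\[
\sqrt{u^\top\hat Vu}\ge f(u)-B\sqrt{\Delta^\top\hat\Sigma\Delta}=f(u)-o_p(1).
\]
Since $u^\top Vu\ge K^{-2}$, the event $\mathcal A_n$ that $\hat V\succeq V/(1+\delta)$ for all models has probability tending to one.

\medskip\noindent\emph{Part (d).}
Let $h_i=X_i^\top V^{-1}X_i/s$. Then $h_i\le K^2\norm{X_i}_2^2/s$, so $\norm{h_i}_{\psi_1}\le K^4$. Also $n^{-1}\sum_i\E[h_ir_i^2]=1$. For any $H\ge1$,
\begin{equation}\label{eq:trace}
\frac{\tr(V^{-1}\hat V)}s\le\frac1n\sum_i(h_i\wedge H)\hat r_i^2+\frac1n\sum_i(h_i-H)_+\min(\hat r_i^2,T^2\hat\sigma^2).
\end{equation}
Suppose that $Hx=o(n)$. For $q\ge2$,
\[
\E[(h_i\wedge H)^qr_i^{2q}]\le H^{q-2}(\E h_i^4)^{1/2}(\E r_i^{4q})^{1/2}\le q!\,C^qH^{q-2}.
\]
By \eqref{eq:bern} and a union over models, $n^{-1}\sum_i(h_i\wedge H)r_i^2\le1+o_p(1)$. Replacing $r_i$ by $\hat r_i$ changes the square root of this average by at most $(H\Delta^\top\hat\Sigma\Delta)^{1/2}=o_p(1)$. The first term of \eqref{eq:trace} is thus at most $1+o_p(1)$. It remains to choose $H$ so that the second term is negligible.

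If $T<\infty$, take $H=\sqrt{n/x}$. Then $\E(h_i-H)_+\le C/H\to0$, and these variables have bounded $\psi_1$ norm. By \eqref{eq:bern} and \eqref{eq:delta2}, the second term is $o_p(1)$.

If $T=\infty$, a $1/2$-net gives $\PP(\norm{X_i}_2^2>4K^2y)\le2\cdot6^se^{-y}$. Take $y=5s\log(enp)$ and sum over $i$, over $s$, and over the at most $p^s$ models of size $s$. With probability tending to one, all $h_i$ are at most $H=20K^4\log(enp)$, and the second term vanishes. This $H$ satisfies $Hx=o(n)$ by \eqref{eq:extra}. \qed

\section{Proofs of Lemmas \ref{lem:geometry} and \ref{lem:resample}}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
Here $O(\cdot)$ refers to Euclidean or operator norms, with universal constants, and $\varepsilon$ is below a universal threshold. Let $A=I+\varepsilon\Theta$. Then
\[
\Sigma=AA^\top+\varepsilon^2I=I+O(\varepsilon),\qquad\beta=\Sigma^{-1}A\iota=\iota+O(\varepsilon).
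\]
The normal equation reads $A(\iota-A^\top\beta)=\varepsilon^2\beta$, so $\iota-A^\top\beta=O(\varepsilon^2)$. The residual $(\iota-A^\top\beta)^\top F-\varepsilon\beta^\top W$ therefore has variance $\sigma^2=\varepsilon^2(1+O(\varepsilon))$. By normality it is independent of the covariates. Hence $\Sigma^{-1}V\Sigma^{-1}=\sigma^2\Sigma^{-1}$, which proves (a).

For (b), move $\Theta$ in the direction $\iota h^\top$, so that $A$ has derivative $\dot A=\varepsilon\iota h^\top$. Differentiating $\Sigma\beta=A\iota$ gives
\[
\dot\beta=\Sigma^{-1}\bigl\{\dot A(\iota-A^\top\beta)-A\dot A^\top\beta\bigr\}=-\varepsilon h+O(\varepsilon^2\norm h_2).
\]
The set $\{w:\norm{D+\iota w^\top}_{op}\le1\}$ is convex. Integrating along segments in it yields
\[
\norm{\beta(D+\iota w^\top)-\beta(D+\iota w'^\top)}_2\ge\varepsilon(1-C_0\varepsilon)\norm{w-w'}_2.
\]
So the map $w\mapsto\beta(D+\iota w^\top)$ is injective on this set, and its inverse is Lipschitz with constant $\{\varepsilon(1-C_0\varepsilon)\}^{-1}$. A Lipschitz map between subsets of $\R^s$ multiplies Lebesgue measure by at most the $s$-th power of its constant. This proves (b).
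\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:resample}]
Let $a=\norm u_2$, and let $g_j=\exp(u^\top\xi_j-a^2/2)$ be the likelihood ratio of $N(u,I_s)$ to $N(0,I_s)$ at $\xi_j$. Put $Q=\sum_{j\ge2}g_j$. For a Borel set $B$, exchangeability gives
\[
\PP(J=j,\ \xi_J\in B)=\E\Bigl[\frac{g_1\one\{\xi_1\in B\}}{g_1+Q}\Bigr]\le N(u,I_s)(B)\;\E[Q^{-1}].
\]
The middle expression does not depend on $j$, so $J$ is uniform and independent of $\xi_J$. It remains to show that $m\,\E[Q^{-1}]\le1+\varepsilon$.

Write $g_j=\exp(aN_j-a^2/2)$ with independent standard normal $N_j$. Let $b=(\varepsilon/2)\sqrt{2\log m}$ and $g_j'=g_j\one\{N_j\le a+b\}$. Then $\E g_j'=\PP(N_1\le b)\ge1-\varepsilon/8$ for large $m$. Also $g_j'\le e^{(a+b)^2/2}\le m^{1-\varepsilon/2}$, so $\E(g_j')^2\le m^{1-\varepsilon/2}$. Chernoff's method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
\[
\PP\bigl(Q\le(m-1)(1-\varepsilon/4)\bigr)\le\exp\Bigl\{-\frac{(m-1)\varepsilon^2}{128\,m^{1-\varepsilon/2}}\Bigr\}=:q_m.
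\]
Moreover $\E[Q^{-2}]\le\E[g_2^{-2}]=e^{3a^2}\le m^6$. By the Cauchy--Schwarz inequality,
\[
m\,\E[Q^{-1}]\le\frac m{(m-1)(1-\varepsilon/4)}+m^4\sqrt{q_m}.
\]
The right side depends only on $m$ and $\varepsilon$. As $m\to\infty$ it tends to $(1-\varepsilon/4)^{-1}$, which is less than $1+\varepsilon$.
\end{proof}

\end{document}
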